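\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{Aggregating Entire Distributions with One Security\\ and Risk-Averse Traders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that risk aversion can take the place of market completeness. Our market maker offers one bounded security, prices it with a log-partition function, and slowly moves its share count back and forth at an arbitrarily small cost in worst-case loss. Finitely many traders with a common prior and arbitrary signals trade publicly in turn, either myopically or strategically with discounting. Their utilities are mixtures of exponentials, and are either commonly known or exponential with private coefficients from a generic finite set. We prove that in every Nash equilibrium their posterior distributions of the payoff converge to a common limit. This limit can be recovered from the infinite record of trades without knowing the prior. If the payoff identifies the outcome and the signals are independent given the outcome, the limit is the posterior given all the signals. With risk-neutral traders, or with a static market maker, the same guarantee on $N$ outcomes requires $N-1$ securities.
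\end{abstract}

\section{Introduction}

A prediction market collects private information by letting traders bet on a future outcome. How much it can collect seems to be limited by the list of securities. Suppose a security pays $0$, $\frac12$ or $1$ with equal probability, and one trader learns whether it will pay $\frac12$. His expectation is $\frac12$ whatever he learns. At that price he has no reason to trade, and his information is lost. Chen, Ruberry and Vaughan~\cite{CRV} proved that this is the general situation for risk-neutral traders: a market reveals the pooled posterior under every signal structure only if it is complete. For a continuous outcome, no finite list of securities is complete. Must a small market then settle for a few moments? Can it ever carry out a full Bayesian update?

Our starting point is an observation of Abernethy, Kutty, Lahaie and Sami~\cite{AKLS} on exponential family markets. For a trader with exponential utility, holding shares has the same effect as shifting the natural parameter of his belief. If his risk aversion is $a$ and he holds $\delta$ shares, he values one more share at $\Lambda'(-a\delta)$, where $\Lambda$ is the log-partition function of his belief. A market that comes to rest therefore reads $\Lambda'$ at one point. A market that kept his position moving would read $\Lambda'$ on an interval, and this determines the belief.

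There are three obstacles to building a mechanism on this idea. Traders may bluff or withhold information. Their beliefs change while they are being measured. And a market maker that moves its price forever, in a way everyone can foresee, risks losing an unbounded amount. We overcome all three with a \emph{sweeping market maker}. It adds a small, slowly oscillating offset to the number of outstanding shares, and halves the amplitude whenever the oscillation has become too expensive.

Section~\ref{sec:market} defines the mechanism and the traders. The security has a bounded payoff, all trades are public, and the traders share a prior. Each trader is myopic or discounts the future at any rate. Utilities are mixtures of exponentials, so wealth effects are allowed. They are commonly known, or else exponential with private coefficients from a generic finite set. In this model we prove the following.
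\begin{itemize}
\item In every equilibrium, forward-looking traders come to equate their marginal valuations with the price, up to square-summable errors (Section~\ref{sec:traders}).
\item The sweep adds at most a prescribed $\eps$ to the worst-case loss. Yet in every equilibrium, almost surely, either the price converges to the true payoff or the amplitude is halved only finitely often (Section~\ref{sec:state}).
\item \textbf{Main result.} In every equilibrium the traders come to agree on the entire distribution of the payoff, and the trades determine this distribution (Theorem~\ref{thm:main}). Suppose the payoff identifies the outcome. Then the limit is the pooled posterior whenever the signals are independent given the outcome. In finite models it also gives the pooled expectation of every separable set of securities on the outcome, although those securities are not traded (Corollary~\ref{cor:pooled}).
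\item Without the sweep, traders with known exponential utilities still aggregate a separable security in finite models. For the entire distribution, both the sweep and risk aversion are needed (Section~\ref{sec:static}).
\end{itemize}
The mechanism does not depend on the prior, the signal structure, the utilities or the discount factors. The results describe the limit of infinitely many trades. We prove no rate of convergence, and we do not treat undiscounted traders.

\medskip\noindent\textbf{Related Work.}
Market scoring rules are due to Hanson~\cite{Hanson}, and their cost-function form to Chen and Pennock~\cite{CP}. We take from~\cite{AKLS} the exponential family cost function, the equivalence of exposure and belief, and the potential function that describes the market's resting point. The risk-averse traders in that paper hold fixed beliefs and do not learn from one another.

Ostrovsky~\cite{Ost}, building on DeMarzo and Skiadas~\cite{DS}, proved that strategic risk-neutral traders drive the price of a \emph{separable} security to its pooled expectation in every equilibrium. For a non-separable security this fails under some prior. Chen, Ruberry and Vaughan~\cite{CRV} extended the theory to several securities. Besides the lower bound quoted above, they showed that one security suffices when it is tailored to a known signal structure. Galanis and Mikhalishchev~\cite{GM} obtain aggregation for a security with distinct payoffs by letting traders buy new signals cheaply. Our security is not tailored, and our traders receive no new signals.

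The closest result for risk-averse traders is due to Iyer, Johari and Moallemi~\cite{IJM}. They prove aggregation with forward-looking traders in a market that has a security for each payoff-relevant state, and their general theorem assumes that portfolios converge. There, risk aversion is a difficulty to be handled. Here it is the source of the extra information, and the mechanism works by keeping portfolios from converging. That a risk-averse investor's demand function can identify his beliefs is known from the recoverability literature; see K\"ubler and Polemarchakis~\cite{KP}. That work takes the demand function as given. Our task is to make a bounded-loss market trace it out while the traders learn and act strategically.

\section{Sweeping Exponential Family Markets}\label{sec:market}

The outcome $x\in\mX$ and the signals $s_1,\dots,s_n$ of the $n$ traders take values in standard Borel spaces. Their joint law is the common prior, and it is arbitrary. The only security pays $y=\phi(x)$, where $\phi:\mX\to[0,1]$ is measurable. If $\phi$ is one-to-one, a distribution of $y$ is the same thing as a distribution of $x$. Such a $\phi$ always exists, and for a real outcome any strictly increasing map into $[0,1]$ will do.

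\subsection{The Market Maker}

Fix $\lambda>0$ and a probability measure $\nu$ on $[0,1]$ with atoms at $0$ and $1$. The cost function is the liquidity-adjusted log-partition function
\[
C(\theta)=\frac1\lambda\log\int e^{\lambda\theta y}\,d\nu(y).
\]
The measure $\nu$ need have no relation to the prior. The function $C$ is smooth, $C(0)=0$, $0<C''\le\lambda/4$, and $C'$ maps $\bR$ onto $(0,1)$. Moreover $\theta y-C(\theta)\le L$ for all $\theta$ and $y$, where $L=-\lambda^{-1}\log\min(\nu\{0\},\nu\{1\})$ is the usual worst-case loss.

The traders move in cyclic order at times $t=1,2,\dots$. After time $t$, trader $i$ holds cash $c_{i,t}$ and $\delta_{i,t}$ shares, both initially zero. His wealth is $w_{i,t}=c_{i,t}+\delta_{i,t}y$. Before trade $t$ the market maker sets an \emph{offset} $z_t$, and the market state becomes $\theta_t^-=z_t+\sum_i\delta_{i,t-1}$. The trader on the move orders $d_t$ shares and pays $C(\theta_t)-C(\theta_t^-)$, where $\theta_t=\theta_t^-+d_t$. The prices before and after the trade are $p_t^-=C'(\theta_t^-)$ and $p_t=C'(\theta_t)$. We set $z_0=\theta_0=0$. All orders are public, and we call the sequence $(d_1,d_2,\dots)$ the \emph{tape}.

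The cumulative cost of moving the offset is
\[
W_t=\sum_{s\le t}\big[C(\theta_s^-)-C(\theta_{s-1})\big].
\]
Let $\zeta_t=\sin(t^{1/3})$ and $\Delta\zeta_t=\zeta_t-\zeta_{t-1}$. Then $|\Delta\zeta_t|\le1$, $\sum_t(\Delta\zeta_t)^2<\infty$, and every point of $[-1,1]$ is a limit point of $\zeta_t$.

\begin{definition}
The \emph{sweeping market maker} with budget $\eps\ge0$ runs in stages $k=0,1,\dots$. Stage $k$ has amplitude $A_k=2^{-k}\eps/12$ and covers the times $\tau_k<t\le\tau_{k+1}$, where $\tau_0=0$. During the stage, $z_t=z_{t-1}+A_k\Delta\zeta_t$. Its end $\tau_{k+1}$ is the first $t>\tau_k$ with $W_t-W_{\tau_k}>3A_k$, and is infinite if there is no such $t$.
\end{definition}

For $\eps=0$ this is the static exponential family market.

\begin{prop}\label{prop:loss}
For every tape, outcome and time, $|z_t|\le\eps/3$ and $\sum_i w_{i,t}\le L+\eps$.
\end{prop}
\begin{proof}
The traders have paid $C(\theta_t)-W_t$ in total and hold $\theta_t-z_t$ shares. Hence
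\[
\sum_i w_{i,t}=\theta_ty-C(\theta_t)-z_ty+W_t\le L+|z_t|+W_t .
\]
In stage $k$ the offset stays within $2A_k$ of $z_{\tau_k}$. One step changes $W$ by at most $A_k$, so $W_t-W_{\tau_k}\le4A_k$ throughout the stage. Finally, $\sum_kA_k=\eps/6$.
\end{proof}

We allow a cap $D\in(0,\infty]$ on order sizes, and lot sizes $\eta_t\ge0$ with $\sum_t\eta_t<\infty$. The set $O_t$ of admissible orders consists of the multiples $h$ of $\eta_t$ with $|h|\le D$. When $\eta_t=0$ it consists of all reals with $|h|\le D$. Unrestricted trading is the case $D=\infty$, $\eta_t=0$. Any $h$ with $|h|\le D$ can be rounded toward zero to an admissible order within $\eta_t$ of $h$.

\subsection{The Traders}

Fix $0<a_0\le a_1<\infty$. A \emph{mixed exponential utility} has the form
\[
U(w)=-\int e^{-aw}\,d\rho(a)
\]
for a nonzero finite measure $\rho$ on $[a_0,a_1]$. This is the mixed risk aversion of Caball\'e and Pomansky~\cite{CaP} with bounded coefficients. A point mass gives exponential utility. The function $U$ is entire and negative, none of its derivatives vanishes on $\bR$, and
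\begin{equation}\label{eq:ara}
a_0\le \frac{U'}{|U|}\le a_1,\qquad a_0\le-\frac{U''}{U'}\le a_1 .
\end{equation}
The utility $U_i$ of trader $i$ is determined by $s_i$ and lies in a finite set $\mU_i$ of mixed exponential utilities.

\begin{assumption}\label{ass:util}
Each $\mU_i$ either has one element, or consists of exponential utilities whose coefficients have pairwise irrational ratios.
\end{assumption}

The first alternative is the usual assumption that utilities are commonly known. The second lets risk aversion be private, and it holds for almost every finite list of coefficients.

Each trader has an independent uniform randomizer $\iota_i$, and we write $Z_i=(s_i,\iota_i)$. A strategy chooses each of his orders as a measurable function of $Z_i$ and the earlier orders. The public information is $\mH_t=\sigma(d_1,\dots,d_t)$, and trader $i$ knows $\mF_{i,t}=\sigma(Z_i)\vee\mH_t$.

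\begin{definition}
Let $\beta_1,\dots,\beta_n\in[0,1)$. A strategy profile is an \emph{equilibrium} if each trader with $\beta_i>0$ maximizes
\begin{equation}\label{eq:payoff}
\E\sum_{t\ge1}(1-\beta_i)\beta_i^{t-1}U_i(w_{i,t})
\end{equation}
given the strategies of the others, and each trader with $\beta_i=0$ is myopic. The latter means that each of his orders maximizes the conditional expected utility of the portfolio it produces.
\end{definition}

When all $\beta_i$ are positive this is Nash equilibrium, so our results also cover its refinements. For a linear utility, summation by parts turns~(\ref{eq:payoff}) into the discounted sum of trading profits used by Dimitrov and Sami~\cite{DiS} and Ostrovsky~\cite{Ost}. For a common $\beta$, the market maker can induce~(\ref{eq:payoff}) by settling portfolios as they stood at a secret, independent, geometrically distributed time.

Myopic play is well defined whenever $D<\infty$. Strategic equilibria exist in discrete markets, by a variant of the truncation argument of Fudenberg and Levine~\cite{FL}.

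\begin{prop}
Suppose the signal sets are finite, $D<\infty$, and all $\eta_t$ and $\beta_i$ are positive. Then an equilibrium exists.
\end{prop}
\begin{proof}
Forbid trading after time $T$. The resulting game is finite, so it has an equilibrium in behavior strategies. The full game has countably many information sets, each with finitely many actions. Hence along a subsequence these equilibria converge pointwise to a profile $\sigma$. Each term of~(\ref{eq:payoff}) is negative and continuous in the profile, so payoffs are upper semicontinuous. A deviation that stops trading at a fixed time is available for all large $T$, and its payoff is continuous in the opponents' strategies. Therefore no such deviation improves on $\sigma$.

Now take any deviation with finite payoff and stop it at time $k$. This replaces the terms $t\ge k$ of~(\ref{eq:payoff}) by $\beta_i^{k-1}\E U_i(w_{i,k})$. Both quantities tend to zero as $k\to\infty$, so the deviation does not improve on $\sigma$ either.
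\end{proof}

\section{Forward-Looking Traders with Risk Aversion}\label{sec:traders}

From here on we fix an equilibrium. In this section and the next, $\eps\ge0$ is arbitrary. Constants in pathwise estimates may depend on the path.

\subsection{The Option to Stop Trading}

A trader can always make one last trade and leave. This bounds the profit he is willing to pass up, much as in Ostrovsky's argument for risk-neutral traders.

Fix a trader and drop his index. Let $(\mG_t)$ be any filtration with $\sigma(U)\vee\mH_t\subseteq\mG_t\subseteq\mF_t$. Let $Q_t$ be the law of $y$ given $\mG_t$, and put $u_t=\int U(w_t)\,dQ_t$. When it is his turn, put
\[
w_t(h)=w_{t-1}+hy-C(\theta_t^-+h)+C(\theta_t^-),\qquad g_t(h)=\int U(w_t(h))\,dQ_t ,
\]
so that $u_t=g_t(d_t)$.

\begin{lemma}\label{lem:stop}
There is a negative $(\mG_t)$-submartingale $V_t$ with the following properties, almost surely.
\begin{enumerate}
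\item $V_t\ge u_t$ for all $t$. At the trader's turns, $V_t\ge g_t(h)$ for all $h\in O_t$.
\item Let $r_t=(V_t-u_t)+(V_t-g_t(0))$ at his turns and $r_t=V_t-u_t$ otherwise. Then $\sum_tr_t<\infty$.
\item $V_t$ and $u_t$ converge to the same limit $V_\infty\in(-\infty,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $\mG_t=\mF_t$. At the trader's own turns $\mF_t=\mF_{t-1}$. If he is myopic, take $V_t=u_t$. It does not decrease at his turns and has martingale increments at other times, and (1) holds by definition.

If $\beta>0$, his equilibrium payoff is finite because he could decline to trade. So
\[
V_t=\E\Big[\sum_{s\ge t}(1-\beta)\beta^{s-t}U(w_s)\,\Big|\,\mF_t\Big]
\]
is integrable. By ceasing to trade after time $t$ on the event $\{u_t>V_t\}$, he would gain $\beta^{t-1}\E(u_t-V_t)^+$. By ordering $h$ and then ceasing on the event $\{g_t(h)>V_t\}$, he would gain $\beta^{t-1}\E(g_t(h)-V_t)^+$. Both gains must vanish. Since $g_t$ is continuous, a countable dense set of orders gives (1). We also have $V_t=(1-\beta)u_t+\beta\,\E[V_{t+1}\mid\mF_t]$, that is,
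\[
\beta\big(\E[V_{t+1}\mid\mF_t]-V_t\big)=(1-\beta)(V_t-u_t)\ge0 .
\]
Thus $V_t$ is a negative submartingale, and telescoping gives $\sum_t\E(V_t-u_t)<\infty$.

In both cases, at his turns $t\ge2$,
\[
\E(V_t-g_t(0))=\E(V_t-V_{t-1})+\E(V_{t-1}-u_{t-1}),
\]
so $\sum_t\E r_t<\infty$. For a smaller filtration, replace $V_t$ by $\E[V_t\mid\mG_t]$. This preserves the submartingale property, the inequalities in (1), and $\E r_t$. So (1) and (2) hold in general.

A negative submartingale converges to a finite limit, and $u_t$ has the same limit by (2). It remains to exclude $V_\infty=0$. For every trader $j$, the above shows that $\E|U_j(w_{j,t})|$ is bounded in $t$. So each $w_{j,t}$ is bounded below in probability. By Proposition~\ref{prop:loss}, each is then also bounded above in probability. Let $b_R>0$ be the least value of $|U(R)|$ over the trader's possible utilities. For $\kappa>0$,
\[
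b_R\Pr(|u_t|\le\kappa,\ w_t\le R)\le\E\big[|U(w_t)|\,\mathbf 1\{|u_t|\le\kappa\}\big]\le\kappa .
\]
Hence $\Pr(V_\infty=0)\le\kappa/b_R+\sup_t\Pr(w_t>R)$. Let $\kappa\to0$ and then $R\to\infty$.
\end{proof}

\subsection{Marginal Valuations}

The \emph{marginal valuation} of a trader with portfolio $(c,\delta)$ and belief $Q$ is
\[
\pi(c,\delta;Q)=\frac{\int y\,U'(c+\delta y)\,dQ}{\int U'(c+\delta y)\,dQ}.
\]
Let $t^+$ denote the trader's first turn after time $t$, so that $t<t^+\le t+n$.

\begin{lemma}\label{lem:foc}
Almost surely, $\sum_t\big(\pi(c_t,\delta_t;Q_{t^+})-p_t\big)^2<\infty$.
\end{lemma}
\begin{proof}
We first show that price changes are square-summable. At one of the trader's turns let
\[
J_t=\tfrac12C(\theta_t^-)+\tfrac12C(\theta_t)-C\big(\tfrac12\theta_t^-+\tfrac12\theta_t\big).
\]
Since $C$ is convex with a $(\lambda/4)$-Lipschitz derivative, $J_t\ge(p_t-p_t^-)^2/(2\lambda)$. Let $h$ be $d_t/2$ rounded toward zero. The map $h\mapsto w_t(h)$ is $1$-Lipschitz, so
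\[
w_t(h)\ge\tfrac12w_t(0)+\tfrac12w_t(d_t)+J_t-\eta_t .
\]
Lemma~\ref{lem:stop}, the bounds~(\ref{eq:ara}) and the convexity of $|U|$ now give
\[
|V_t|\le|g_t(h)|\le e^{a_1\eta_t-a_0J_t}\,\frac{|g_t(0)|+|u_t|}{2}\le e^{a_1\eta_t-a_0J_t}\big(|V_t|+r_t\big).
\]
Thus $a_0J_t\le a_1\eta_t+r_t/|V_t|$, which is summable because $V_\infty<0$. This holds for every trader. Also $|p_t^--p_{t-1}|\le\lambda A_0|\Delta\zeta_t|/4$. It follows that $p^-_{t^+}-p_t$ is square-summable.

Next consider, again at the trader's turns,
\[
f_t=g_t'(0)=\big(\pi(c_{t-1},\delta_{t-1};Q_t)-p_t^-\big)\int U'(w_{t-1})\,dQ_t .
\]
We have $g_t(0)\to V_\infty$. By~(\ref{eq:ara}) the last integral is bounded away from zero, and there is a $K$ that bounds $|f_t|$ and $|g_t''(h)|$ for all these $t$ and all $|h|\le1$. Let $\kappa=\min(1,D)/K$, and let $h$ be $\kappa f_t$ rounded toward zero. Then
\[
r_t\ge g_t(h)-g_t(0)\ge f_th-\tfrac12Kh^2\ge\tfrac12\kappa f_t^2-K\eta_t .
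\]
So $\sum f_t^2<\infty$. The trader's portfolio does not change between time $t$ and his next turn, and the lemma follows.
\end{proof}

\subsection{Full Revelation or Bounded Portfolios}

From now on, $Q_{i,t}$ and $V_{i,t}$ refer to the smallest choice $\mG_t=\sigma(U_i)\vee\mH_t$. When utilities are commonly known, $Q_{i,t}$ is simply the public posterior. By martingale convergence, $Q_{i,t}$ converges weakly almost surely to $Q_{i,\infty}$, the law of $y$ given $U_i$ and the tape. Let $[\underline y_i,\overline y_i]$ be the convex hull of the support of $Q_{i,\infty}$, and let $I=\bigcap_i[\underline y_i,\overline y_i]$. The true payoff lies in $I$ almost surely. Let $B$ be the event that $I$ has positive length. On $B$, no $Q_{i,\infty}$ is a point mass.

\begin{lemma}\label{lem:dich}
Almost surely on $B$, all portfolios stay bounded. Almost surely off $B$, $p_t\to y$.
\end{lemma}
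\begin{proof}
Take any subsequence along which $p_t\to p^*$ and each $\delta_{i,t}$ tends to a limit $\delta_i^*\in[-\infty,\infty]$. By Lemma~\ref{lem:foc}, every trader's marginal valuation tends to $p^*$. For $y'<y''$ in $[0,1]$, the bounds~(\ref{eq:ara}) give
\[
\frac{U'(c+\delta y')}{U'(c+\delta y'')}\le
\begin{cases}e^{a_1\delta}&\text{if }\delta\ge0,\\ e^{-a_0|\delta|(y''-y')}&\text{if }\delta\le0.\end{cases}
\]
Fix $\kappa>0$. The mass that $Q_{i,t}$ gives to $[0,\underline y_i-\kappa]$ tends to zero. If $\delta_i^*<\infty$, this remains true after weighting by marginal utility. The mass of $(\overline y_i-\kappa,1]$ is eventually bounded away from zero. If $\delta_i^*=-\infty$, the weighted mass of $[0,\overline y_i-2\kappa]$ therefore tends to zero. Together with the mirror images of these statements, we obtain
\[
\delta_i^*\text{ finite}\Rightarrow p^*\in[\underline y_i,\overline y_i],\qquad
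\delta_i^*=-\infty\Rightarrow p^*\ge\overline y_i,\qquad
\delta_i^*=+\infty\Rightarrow p^*\le\underline y_i .
\]

Suppose some $\delta_i^*=+\infty$, so that $p^*\le\underline y_i\le y$. If some $\delta_j^*=-\infty$, then $y\le\overline y_j\le p^*$. If there is no such $j$, then $\theta_t\to\infty$ and $p^*=1$. In both cases $I=\{y\}$ and $p^*=y$. The case $\delta_i^*=-\infty$ is symmetric. If all the limits are finite, then $p^*\in I$.

Thus off $B$ every limit point of $p_t$ equals $y$, and on $B$ the share holdings are bounded. Cash holdings are then bounded too, since each trader's expected utility has a limit in $(-\infty,0)$.
\end{proof}

\section{Equilibrium Market State}\label{sec:state}

We now show that on $B$ the market tracks the minimizer of a potential function. As a result the sweep is almost reversible: what the market maker spends moving the offset one way, it recovers on the way back.

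There are finitely many utility profiles. Fix one of positive probability and work on the event that it occurs. In this section $U_1,\dots,U_n$ denote the fixed utilities.

\subsection{The Potential Function}

Let $\mathbf H$ be the separable Hilbert space $(L^2[0,1]\times\bR)^n$, with elements $m=(F_i,v_i)_{i\le n}$. For a smooth function $f$ on $[0,1]$ and $F\in L^2[0,1]$, put
\[
[f]_F=f(1)-\int_0^1F(y)f'(y)\,dy .
\]
If $F$ is the distribution function of $Q$, this equals $\int f\,dQ$. Call $m$ \emph{proper} if every $v_i$ is negative and every $F_i$ is the distribution function of a law $Q_i$ on $[0,1]$ that is not a point mass.

For portfolios $X=(c_i,\delta_i)_{i\le n}$ and an offset $z$, write $p=C'(z+\sum_j\delta_j)$ and define
\[
\Xi(X;z,m)=\Big(\big[U_i(c_i+\delta_iy)\big]_{F_i}-v_i,\ \ \big[(y-p)\,U_i'(c_i+\delta_iy)\big]_{F_i}\Big)_{i\le n}.
\]
This is a smooth map from $\bR^{2n}\times\bR\times\mathbf H$ to $\bR^{2n}$. It vanishes when each trader has expected utility $v_i$ and marginal valuation $p$.

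\begin{lemma}\label{lem:potential}
Let $m$ be proper. For each $z$, the map $\Xi(\cdot\,;z,m)$ has at most one zero, and its Jacobian at a zero is invertible. Zeros belonging to different values of $z$ have different prices $p$, and different holdings $\delta_i$ for every $i$.
\end{lemma}
\begin{proof}
Define $\gamma_i(\delta)$ by $\int U_i(\gamma_i(\delta)+\delta y)\,dQ_i=v_i$. Differentiating once shows that $-\gamma_i'$ is the marginal valuation. Differentiating again gives
\[
\gamma_i''=-\frac{\int(y+\gamma_i')^2\,U_i''\,dQ_i}{\int U_i'\,dQ_i}>0 .
\]
So $\Xi=0$ says that $c_i=\gamma_i(\delta_i)$ and $p=-\gamma_i'(\delta_i)$ for all $i$. The latter equations describe the critical points of the strictly convex potential
\[
\Phi(\delta_1,\dots,\delta_n)=C\Big(z+\sum_i\delta_i\Big)+\sum_i\gamma_i(\delta_i).
\]
This proves uniqueness. At a zero, any one $\delta_i$ determines $p$. In turn $p$ determines every $\delta_j$ and also $z+\sum_j\delta_j$, hence $z$. This proves the last claim.

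Let $(\dot c_i,\dot\delta_i)_i$ lie in the kernel of the Jacobian at a zero. The first equation for trader $i$ gives $\dot c_i=-p\dot\delta_i$. The second then gives $\gamma_i''\dot\delta_i+C''\sum_j\dot\delta_j=0$. The Hessian of $\Phi$ is positive definite, so all $\dot\delta_i$ and $\dot c_i$ vanish.
\end{proof}

For exponential utilities and exponential family beliefs, $\Phi$ is the potential of~\cite{AKLS} up to a constant. Here it changes over time as the traders learn.

The distribution function $F_{i,t}$ of $Q_{i,t}$ and the value $V_{i,t}$ are functions of trader $i$'s utility and of $d_1,\dots,d_t$. Substituting the fixed utilities gives an $\mH_t$-measurable element $m_t=(F_{i,t},V_{i,t})_i$ of $\mathbf H$. On the event we are working on it converges to a limit $m_\infty$, which is proper on $B$. Let $\Delta m_t=m_t-m_{t-1}$, and let $X_t$ be the portfolios at time $t$.

\begin{lemma}\label{lem:track}
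Almost surely on the event that the fixed profile occurs:
\begin{enumerate}
\item $\sum_t\|\Delta m_t\|^2<\infty$;
\item for any given uniformly bounded sequence of $\mH_{t-1}$-measurable vectors $\xi_t\in\mathbf H$, the series $\sum_t\la\xi_t,\Delta m_t\ra$ converges;
\item on $B$, $\sum_t|\Xi(X_t;z_t,m_t)|^2<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1) and (2) we may treat the coordinates of each trader $i$ separately, conditioning only on his own utility. Under that conditional law, $F_{i,t}$ is a bounded $(\mH_t)$-martingale in $L^2[0,1]$, and both claims follow from the orthogonality of its increments. The process $V_{i,t}$ is a negative $(\mH_t)$-submartingale. By the Doob decomposition it is the sum of a convergent increasing process and an $L^1$-bounded martingale. Both claims are clear for the former. An $L^1$-bounded martingale has square-summable increments almost surely~\cite{Austin}, and its transforms by bounded predictable sequences converge almost surely~\cite{Burk}.

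For (3), the first component for trader $i$ is $u_{i,t}-V_{i,t}$, which is summable by Lemma~\ref{lem:stop}. Portfolios are bounded on $B$. So by Lemma~\ref{lem:foc}, the second component would be square-summable if $F_{i,t}$ were replaced by $F_{i,t^+}$. The replacement changes it by $O(\|F_{i,t^+}-F_{i,t}\|)$, which is square-summable by (1).
\end{proof}

In particular, on $B$,
\begin{equation}\label{eq:limit}
\Xi(X;z,m_\infty)=0\quad\text{for every limit point $(X,z)$ of $(X_t,z_t)$.}
\end{equation}

\subsection{The Cost of the Sweep}

Proposition~\ref{prop:loss} bounds the loss by shrinking the amplitude. If the amplitude shrank to zero, the market would again read each belief at only one point. The next result rules this out.

\begin{prop}\label{prop:forever}
Let $\eps>0$. Almost surely on $B$, some stage never ends.
\end{prop}
\begin{proof}
Call $(z,m)$ \emph{regular} if $m$ is proper and $\Xi(\cdot\,;z,m)$ has a zero. By Lemma~\ref{lem:potential} and the implicit function theorem, each regular point has a neighborhood $N$ with the following properties. It is the product of an open interval and an open ball. It carries a smooth solution $X_N(z,m)$ of $\Xi=0$. The corresponding price $p_N(z,m)\in(0,1)$ has bounded first and second derivatives. Since $\mathbf H$ is separable, countably many such neighborhoods cover the regular points.

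For each of these $N$ and each stage $k$, define
\[
G_k(z,m)=\frac1{A_k}\int_{z_{\tau_k}}^{z}p_N(z',m)\,dz'
\]
whenever $(z_{\tau_k},m)$ and $(z,m)$ lie in $N$. For $t$ in stage $k$, let $\xi_t=\nabla_mG_k(z_t,m_{t-1})$ if this is defined, and let $\xi_t=0$ otherwise. We have $|z_t-z_{\tau_k}|\le2A_k$. Hence $|G_k(z_t,\cdot)|\le2$, and the first two $m$-derivatives of $G_k(z_t,\cdot)$ are bounded uniformly in $k$. The vector $\xi_t$ is $\mH_{t-1}$-measurable. By Lemma~\ref{lem:track}, $\sum_t\la\xi_t,\Delta m_t\ra$ converges almost surely, simultaneously for all the countably many $N$.

Now take a path in $B$, outside the exceptional null sets, on which every stage ends. Then $z_t$ converges to some $z_\infty$. By boundedness, (\ref{eq:limit}) and Lemma~\ref{lem:potential}, $X_t$ converges to the unique zero of $\Xi(\cdot\,;z_\infty,m_\infty)$. So $(z_\infty,m_\infty)$ is regular and lies in some $N$ of the cover. The sequence $X_N(z_t,m_t)$ converges to the same zero, where the Jacobian is invertible. Therefore
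\[
|X_t-X_N(z_t,m_t)|=O\big(|\Xi(X_t;z_t,m_t)|\big)
\]
for large $t$, and the errors $e_t=p_t-p_N(z_t,m_t)$ are square-summable.

For large $k$ and $t$ in stage $k$, Taylor's theorem gives, with constants independent of $k$,
\begin{align*}
(W_t-W_{t-1})/A_k&=p_{t-1}\Delta\zeta_t+O\big((\Delta\zeta_t)^2\big),\\
G_k(z_t,m_{t-1})-G_k(z_{t-1},m_{t-1})&=(p_{t-1}-e_{t-1})\Delta\zeta_t+O\big((\Delta\zeta_t)^2\big),\\
G_k(z_t,m_t)-G_k(z_t,m_{t-1})&=\la\xi_t,\Delta m_t\ra+O\big(\|\Delta m_t\|^2\big).
\end{align*}
Subtract the last two lines from the first and sum over $\tau_k<t\le\tau_{k+1}$. Since $G_k(z_{\tau_k},\cdot)=0$,
\[
\frac{W_{\tau_{k+1}}-W_{\tau_k}}{A_k}
=G_k(z_{\tau_{k+1}},m_{\tau_{k+1}})-\sum_t\la\xi_t,\Delta m_t\ra
+\sum_tO\big(e_{t-1}^2+(\Delta\zeta_t)^2+\|\Delta m_t\|^2\big).
\]
Both sums are blocks of convergent series, so they tend to zero as $k\to\infty$. The right side is therefore at most $2+o(1)$. The left side exceeds $3$ because the stage ended. This is a contradiction.
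\end{proof}

\section{Aggregation with One Security}\label{sec:main}

\subsection{Reading a Belief from an Indifference Curve}

Let $U$ be a mixed exponential utility and $P$ a law on $[0,1]$. An \emph{indifference curve} of $(U,P)$ is a set of the form $\{(c,\delta):\int U(c+\delta y)\,dP=v\}$ with $v<0$. By the analytic implicit function theorem it is the graph $c=\gamma(\delta)$ of a real analytic function on $\bR$.

\begin{lemma}\label{lem:ident}
Let $U,\tilde U\in\mU_i$, where $\mU_i$ satisfies Assumption~\ref{ass:util}. If an indifference curve of $(U,P)$ and one of $(\tilde U,\tilde P)$ have uncountably many points in common, then $P=\tilde P$.
\end{lemma}
\begin{proof}
By analyticity both curves are the graph of the same function $\gamma$.

Suppose $U=\tilde U$. For $k\ge1$, the $k$-th derivative of $\delta\mapsto U(\gamma(\delta)+\delta y)$ at $\delta=0$ is a polynomial in $y$. It has degree $k$ and leading coefficient $U^{(k)}(\gamma(0))\ne0$. Expected utility is constant along the curve, so this polynomial has integral zero under both $P$ and $\tilde P$. By induction the two laws have the same moments. They are supported on $[0,1]$, so they are equal.

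Otherwise $U$ and $\tilde U$ are exponential, with coefficients $a$ and $\tilde a$ of irrational ratio. Let $M(s)=\int e^{-sy}\,dP$, and define $\tilde M$ likewise. Then
\[
\gamma'(\delta)=\frac{M'(a\delta)}{M(a\delta)}=\frac{\tilde M'(\tilde a\delta)}{\tilde M(\tilde a\delta)},
\]
and the second equality extends to meromorphic functions on the complex plane. At a pole, the residue would be a positive integer multiple of both $1/a$ and $1/\tilde a$, which is impossible. So $M$ and $\tilde M$ have no zeros. They are entire of exponential type, so by Hadamard's factorization theorem each has the form $e^{-y_0s}$. In both cases $y_0=-\gamma'(0)$, and hence $P=\tilde P$.
\end{proof}

Let $P_{i,t}$ be trader $i$'s posterior, that is, the law of $y$ given $\mF_{i,t}$. Let $P_\infty$ be the law of $y$ given the tape.

\begin{theorem}\label{thm:main}
Let $\eps>0$. The sweeping market maker loses at most $L+\eps$. For every common prior, all mixed exponential utilities satisfying Assumption~\ref{ass:util}, all discount factors in $[0,1)$ and every equilibrium, the following hold almost surely.
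\begin{enumerate}
\item Every trader's posterior $P_{i,t}$ converges weakly to $P_\infty$.
\item If $p_t$ converges, its limit is $y$, and $P_\infty$ is the point mass at that limit.
\item If $p_t$ does not converge, then for each $i$, $P_\infty$ is the only law that has, for some utility in $\mU_i$, an indifference curve through all limit points of trader $i$'s portfolio.
\end{enumerate}
\end{theorem}
\begin{proof}
The loss bound is Proposition~\ref{prop:loss}. By martingale convergence, $P_{i,t}$ converges weakly to $P_{i,\infty}$, the law of $y$ given $Z_i$ and the tape.

On $B$, some stage $k$ never ends, so the limit points of $z_t$ fill an interval of length $2A_k$. Portfolios are bounded, so each $z$ in this interval belongs to a limit point $(X,z)$ of $(X_t,z_t)$. By~(\ref{eq:limit}) and Lemma~\ref{lem:potential}, different values of $z$ give different prices and different holdings for each trader. Thus on $B$ the price does not converge, and the set $\Gamma_i$ of limit points of $(c_{i,t},\delta_{i,t})$ is uncountable.

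Off $B$ we have $p_t\to y$ by Lemma~\ref{lem:dich}. So up to a null set, $B$ is the event that the price does not converge, and this event is determined by the tape. Off $B$ the tape also determines $y$, so $P_\infty$ and every $P_{i,\infty}$ are the point mass at $y$. This proves (2), and it proves (1) off $B$.

Now apply Lemma~\ref{lem:stop} with the trader's own filtration $\mF_{i,t}$. It shows that
\[
\int U_i(c_{i,t}+\delta_{i,t}y)\,dP_{i,t}
\]
converges to a negative number. Pass to a subsequence along which the portfolio converges. The integrands then converge uniformly on $[0,1]$, and the measures converge weakly. It follows that on $B$ the whole set $\Gamma_i$ lies on one indifference curve of $(U_i,P_{i,\infty})$.

The set $\Gamma_i$ depends only on the tape. By Lemma~\ref{lem:ident}, at most one law has an indifference curve through $\Gamma_i$ for a utility in $\mU_i$. So, conditionally on almost every tape in $B$, the random law $P_{i,\infty}$ takes a single value almost surely. That value is its conditional expectation given the tape, which is $P_\infty$. This proves (3), and it proves (1) on $B$.
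\end{proof}

Parts (2) and (3) recover $P_\infty$ from the tape and a single set $\mU_i$. They use neither the prior nor the strategies. For exponential utility the recovery is explicit. Let $\Lambda(s)=\log\int e^{sy}\,dP_\infty$ be the log-partition function of the consensus belief. If trader $i$ has coefficient $a$, then Lemmas~\ref{lem:foc} and~\ref{lem:dich} and the theorem give
\[
p_t-\Lambda'(-a\,\delta_{i,t})\longrightarrow0 .
\]
A plot of price against holdings thus traces an arc of the mean parametrization of the exponential family generated by $P_\infty$. Extending a short arc to the whole curve is numerically ill-conditioned. The traders, and any observer who knows the prior and the strategies, do not need this step, since their posteriors converge to $P_\infty$ directly.

\subsection{From Consensus to the Pooled Posterior}

Theorem~\ref{thm:main} gives agreement on the probability of every event defined by the payoff, as a complete market would. To conclude that the consensus is the pooled posterior, some condition on the signals is needed. If $x$ is the parity of two independent fair bits held by two traders, they agree from the start.

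We use two standard conditions. One is conditional independence. Kong and Schoenebeck~\cite{KS} use the fact that public announcements preserve it, and we argue in the same way. The other is separability~\cite{DS,Ost,CRV}. Suppose $(x,s_1,\dots,s_n)$ has finite support $\Omega$, and write $s=(s_1,\dots,s_n)$. A vector of securities $\psi:\mX\to\bR^d$ is \emph{separable} if the following holds for every law $R$ on $\Omega$ and every $v\in\bR^d$: whenever $\E_R[\psi\mid s_i]=v$ almost surely for all $i$, also $\E_R[\psi\mid s]=v$ almost surely. This is the condition under which a risk-neutral market in $\psi$ is guaranteed to aggregate information~\cite{Ost,CRV}.

\begin{corollary}\label{cor:pooled}
In the setting of Theorem~\ref{thm:main}, let $\phi$ be one-to-one, and regard $P_\infty$ as a law on $\mX$.
\begin{enumerate}
\item Suppose $x,s_1,\dots,s_n$ are independent given a parameter $\omega$ in a standard Borel space, and distinct distributions of $\omega$ induce distinct distributions of $x$. Then $P_\infty$ is almost surely the law of $x$ given $s$. In particular, taking $\omega=x$, this holds whenever the signals are independent given the outcome.
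\item If $\Omega$ is finite, then $\int\psi\,dP_\infty=\E[\psi(x)\mid s]$ almost surely for every separable $\psi$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) The tape is a function of $Z=(Z_1,\dots,Z_n)$, and $x$ is independent of $Z$ given $\omega$. So $P_{i,\infty}$ and $P_\infty$ are induced by the corresponding posteriors of $\omega$. By the theorem and the hypothesis, these posteriors coincide. That is, $\omega$ and $Z_i$ are independent given the tape.

The variables $Z_1,\dots,Z_n$ are independent given $\omega$ and $\mH_t$. This follows by induction on $t$, because given $\mH_{t-1}$ the order $d_t$ is a function of a single $Z_i$. By martingale convergence they are also independent given $\omega$ and the tape. Their joint conditional law is then a product of factors that do not depend on $\omega$. So $\omega$ and $Z$ are independent given the tape. Hence the law of $\omega$ given the tape is its law given $Z$, which is its law given $s$. The same then holds for $x$.

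(2) Let $R$ be the law of $(x,s)$ given the tape, and let $v=\int\psi\,dP_\infty$. By the theorem, $\E_R[\psi\mid s_i]=v$ for every $i$. Separability gives $\E_R[\psi\mid s]=v$. The tape is independent of $x$ given $s$, so $\E_R[\psi\mid s]=\E[\psi\mid s]$.
\end{proof}

\subsection{Examples: Partitions and Private Samples}

\begin{example}
Let $\mX$ have $N$ elements, and let each trader observe a cell of some partition of $\mX$. Signals of this kind are independent given $x$. Any one security with distinct payoffs therefore yields the pooled posterior, for all partitions and all priors. If the cells jointly determine $x$, the price itself converges to $\phi(x)$, whether or not the security is separable. For risk-neutral traders in this information model, a market that is informative on every event under all partitions must be complete~\cite[Theorem 3]{CRV}.
\end{example}

\begin{example}
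Let $x$ be normal with unit variance and unknown mean $\omega$, or exponential with unknown rate $\omega$. Give $\omega$ any prior. Each trader sees further independent draws from the same distribution. The sample sizes are private, and independent of one another and of everything else. The distribution of $x$ determines that of $\omega$, by uniqueness of Fourier or Laplace transforms. So one strictly increasing bounded security yields the full posterior predictive distribution given all the data. The Bayesian aggregation result of~\cite{AKLS} concerns the mean, and it assumes a conjugate prior, equal known sample sizes and myopic traders.
\end{example}

\section{Static Markets and Risk-Neutral Traders}\label{sec:static}

We finally ask what remains when the sweep or risk aversion is removed. With exponential utility, a static market still aggregates separable securities. This carries the discounted case of Ostrovsky's theorem over to risk-averse traders in an incomplete market.

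\begin{theorem}
Let $\eps=0$, and let the traders have commonly known exponential utilities, possibly with different coefficients. Suppose $\Omega$ is finite, the signals jointly determine $y$, and $\phi$ is separable. Then $p_t\to y$ almost surely in every equilibrium.
\end{theorem}
\begin{proof}
Here every $Q_{i,\infty}$ equals $P_\infty$, and $B$ is the event that $P_\infty$ is not a point mass. By Lemma~\ref{lem:dich} it suffices to show that $\Pr(B)=0$.

On $B$, the portfolios and the price converge, by~(\ref{eq:limit}) and Lemma~\ref{lem:potential}. Their limits $\delta_i$ and $p$ are functions of the tape. Write $a^{(i)}$ for trader $i$'s coefficient. Then $\Lambda'(-a^{(i)}\delta_i)=p$ for all $i$. Since $\Lambda'$ is strictly increasing, $-a^{(i)}\delta_i$ has the same value $\alpha$ for all traders. Lemma~\ref{lem:foc}, applied with each trader's own filtration, now gives
\[
\int(y-p)\,e^{\alpha y}\,dP_{i,\infty}=0\qquad\text{for all }i .
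\]
Let $R$ be the law of $(x,s)$ given the tape, reweighted by $e^{\alpha y}$ and normalized. Averaging the last equation over $\iota_i$ shows that $\E_R[y\mid s_i]=p$ for all $i$. By separability, $y=\E_R[y\mid s]=p$ almost surely under $R$. So $P_\infty$ is a point mass, and $B$ must be null.
\end{proof}

In the limit, all traders tilt their beliefs by the same amount. A static market therefore tests one linear condition on each posterior, just as a risk-neutral market does. Our last result shows that such tests cannot recover the distribution unless the market is complete. For this result we allow $d$ securities, with vector-valued orders and offsets.

\begin{prop}
Let $\mX$ have $N$ elements, let $\nu$ be a probability on $\mX$ with full support, and let $\phi:\mX\to\bR^d$ with $d\le N-2$. Consider the market with cost function $C(\theta)=\lambda^{-1}\log\int e^{\lambda\la\theta,\phi\ra}\,d\nu$. There is a prior under which only trader $1$ is informed, the pooled posterior always differs from the prior law of $x$, and the following hold.
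\begin{enumerate}
\item With no offset, never trading is an equilibrium for all increasing concave utilities.
\item With risk-neutral traders and any rule for the offset, every equilibrium of the game without signals remains an equilibrium. This applies in particular to myopic play.
\end{enumerate}
In both cases the tape is independent of the outcome.
\end{prop}
\begin{proof}
Since $d+1<N$, there is a nonzero $g:\mX\to[-1,1]$ with $\int g\,d\nu=0$ and $\int g\phi\,d\nu=0$. Draw $x$ from $\nu$, and let $s_1=\pm1$ with probability $(1\pm g(x))/2$. The pooled posterior is $(1\pm g)\,d\nu$, which differs from $\nu$. Under both posteriors the mean of $\phi$ is $\nabla C(0)$.

(1) If the others do not trade, a position $\delta$ costs $C(\delta)-C(0)\ge\la\delta,\nabla C(0)\ra$. Its conditional expected profit is at most zero. By Jensen's inequality it is no better than not trading.

(2) Under any strategies the tape is a function of $s_1$ and the randomizers. Given these, the expected value of a portfolio $(c,\delta)$ is $c+\la\delta,\nabla C(0)\ra$. So for risk-neutral traders $s_1$ is only one more randomizer, and it creates no profitable deviation.
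\end{proof}

A single informed trader is a special case of conditionally independent signals. Thus if either the sweep or risk aversion is absent, the guarantee of Corollary~\ref{cor:pooled}(1) requires at least $N-1$ securities. With both, it requires one.

\end{document}
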